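# Polynomial Time Suffices to Dominate All but an $n^{-\Theta(\log n)}$ Fraction of Traveling Salesman Tours

Claude

*Autonomous unpublished manuscript*

**Abstract:** The traveling salesman problem with arbitrary costs has no constant-factor approximation unless P = NP, so its heuristics are also judged by rank: what fraction of all tours can be cheaper than the one returned? For deterministic polynomial-time algorithms, the best previous bound we know of is $1/2+\varepsilon$. A vanishing fraction was known for symmetric 0/1 costs. We prove that for arbitrary asymmetric costs on $n$ cities and any $1\le k\le n$, time $2^{O(k)}\,\mathrm{poly}$ suffices to make the fraction at most $(k/n)^k$. In polynomial time this gives $n^{-\gamma\log n}$ for every constant $\gamma$, which is optimal under the Exponential Time Hypothesis. The proof parallels a principle from the theory of test-time compute: a method that consults the reward can turn the heterogeneity of a base policy into a gain. The same argument decides in time $2^{O(k)}\,\mathrm{poly}$ whether an asymmetric integer instance has a tour at least $k$ cheaper than average.

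| Method | Costs | Fraction of cheaper tours |
|---|---|---|
| Kühn and Osthus [12] | arbitrary | $1/2+\varepsilon$ |
| Kühn, Osthus and Patel [13] | symmetric 0/1 | $n^{-1/29}$ |
| Best of $N$ random tours (randomized) | arbitrary | about $1/N$ |
| **Theorem 5.1** | arbitrary | $n^{-\gamma\log n}$ for any fixed $\gamma$ |
| **Theorem 5.2** (assuming ETH) | symmetric 0/1 | $n^{-\omega(\log n)}$ is impossible |

*Table 1: Guarantees in polynomial time.*

## 1 Introduction

Glover and Punnen [6] proposed measuring a heuristic for the traveling salesman problem (TSP) by its *domination ratio*. This is the worst-case fraction of tours that cost at least as much as its output. The criterion makes sense for all costs, and natural heuristics do badly on it: the greedy algorithm can return the unique worst tour [9].

Alon, Gutin and Krivelevich [2] asked whether a deterministic polynomial-time algorithm can achieve a constant ratio. Kühn and Osthus [12] obtained $1/2-\varepsilon$ through their proof of Kelly's conjecture. Kühn, Osthus and Patel [13] then obtained $1-n^{-1/29}$ for symmetric 0/1 costs. They also showed that, under the Exponential Time Hypothesis (ETH), the ratio $1-\exp(-(\log n)^{C})$ is unattainable for some constant $C$. This leaves two questions. Can the ratio tend to one for arbitrary costs? If so, how fast?

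> **Main theoretical result.** For arbitrary costs and every constant $\gamma$: **(i)** a deterministic polynomial-time algorithm has domination ratio at least $1-n^{-\gamma\log n}$; **(ii)** under ETH, $\gamma$ cannot be replaced by a function tending to infinity.

***What does test-time compute have to do with tours?*** Setlur, Rajaraman, Levine and Kumar [17] study a base policy that generates solutions token by token. They show that *heterogeneity*, the spread of its rewards, hurts every method that only clones traces. A method with a verifier can benefit from the same spread. Under an *anti-concentration* assumption, it competes with the base policy conditioned on a high-reward set of constant mass.

A uniformly random tour is such a base policy, with cities as tokens. The standard deterministic method, conditional expectations, only guarantees its mean. Domination asks for a gain over the mean that exceeds almost all of its fluctuations.

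***How the proof goes.*** We restrict each step of the tour in a way that resembles this conditioning. Linear programming duality selects the better nine tenths of the arcs at every city and turns costs into nonnegative rewards on those arcs. Staying on them gains a constant multiple of a first-moment measure of heterogeneity. When the reward is spread over many arcs, luck gains much less. The reward may also sit on a few rare arcs, where no anti-concentration is available. We optimize that part by a small exact search.

***What follows from this.***

1. Randomness is not needed to rank ahead of almost every tour.
2. Best-of-$N$ sampling is far from the best use of compute. A fraction $n^{-k}$ takes about $n^k$ samples, whereas for $k\le n^{1/3}$ our algorithm takes time $2^{O(k)}\,\mathrm{poly}$.
3. Asymmetric TSP is fixed-parameter tractable in the saving over the average tour (Section 7).

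## 2 Related Work

Gutin and Yeo [8] proposed computing a cheapest regular subdigraph and decomposing it into tours. Kühn and Osthus [12] supplied the decomposition theorem. We start from the same subdigraph, but use its dual potentials and need no decomposition.

Gutin and Patel [7] proved that finding a tour $k$ below average is fixed-parameter tractable for symmetric integer costs. To our knowledge the asymmetric case was open. Their work and [13] both treat spread-out and concentrated instances separately. Our split into heavy and light rewards is in that spirit, and also resembles Servedio's critical index [16]. Theorem 5.2 is a short padding argument that makes the exponent in the hardness result of [13] explicit. Our main contribution is the matching algorithm.

From [17] we take the framing in terms of a heterogeneous base policy, and its conditioned comparator resembles our restriction to the subdigraph. We do not invoke its theorems. The technical tools are color-coding [3, 14], conditional expectations, and the symmetric-polynomial tail bound of Schmidt, Siegel and Srinivasan [15].

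## 3 Notation and Preliminaries

**Notation.** Digraphs have no loops, and $ij$ is the arc with tail $i$ and head $j$. An instance assigns a rational cost $w_{ij}$ to every arc on $n\ge3$ vertices. Symmetric TSP is the case $w_{ij}=w_{ji}$. For a function $f$ on arcs, $f(F)=\sum_{e\in F}f_e$. We write $x_+=\max(x,0)$, take logarithms to base 2, and use "poly" for a fixed polynomial in the input length.

A *tour* is a directed Hamilton cycle. A *path system* is a set of arcs forming vertex-disjoint directed paths. A *matching* is a set of vertex-disjoint arcs. The two *missing degrees* of a vertex in a digraph $G$ count the arcs leaving it, and the arcs entering it, that are not in $G$.

**Preliminaries.** Probabilities refer to a uniform tour $T$ of the complete digraph. On $m$ vertices, a path system $F$ with $j$ arcs satisfies
$$\Pr[F\subseteq T]=\frac{1}{(m-1)(m-2)\cdots(m-j)}.\tag{1}$$
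An arc set that is neither a path system nor a tour has probability zero. We use four published facts.

- A feasible minimum-cost flow problem with finite integer capacities and integer demands has an integer optimum. This optimum and optimal dual potentials can be found in polynomial time, with integer potentials if the costs are integers [1].
- For $q\le n$, one can construct in time $2^{O(q)}\,\mathrm{poly}(n)$ a family of maps $[n]\to[q]$ such that every set of at most $q$ points is mapped injectively by one of them [14].
- TSP can be solved exactly in time $2^n\,\mathrm{poly}$ [10].
- Under ETH there is $\varepsilon_0>0$ such that Hamiltonian Path on undirected $m$-vertex graphs cannot be decided in time $O(2^{\varepsilon_0m})$ [11; 4, Chapter 14].

## 4 What Does It Mean to Dominate Most Tours?

**Definition 4.1 (Rank).** The rank of a tour $\hat T$ is $\operatorname{rank}(\hat T)=\Pr[w(T)<w(\hat T)]$. The domination ratio of an algorithm is one minus the largest rank of its output on an $n$-vertex instance.

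Adding $\alpha_i+\beta_j$ to every $w_{ij}$ shifts all tour costs equally, so it preserves ranks. A suitable shift gives a convenient reward.

**Lemma 4.2 (From costs to rewards).** In polynomial time one can find a digraph $G$ with all missing degrees equal to $\lfloor n/10\rfloor$, a reward $v\ge0$ vanishing outside $G$, and a number $\Lambda$ such that every tour satisfies
$$w(T)\ge\Lambda-v(T),\qquad\text{with equality if }T\subseteq G.\tag{2}$$
If $w$ is integer valued, so is $v$.

It therefore suffices to find a tour inside $G$ whose reward is rarely exceeded. The reward of an arc is the amount by which its cost falls below a threshold $\alpha_i+\beta_j$. Its average size measures the spread of the costs.

**Definition 4.3 (Heterogeneity).** For a reward $u\ge0$ on $m$ vertices, let $\mu(u)=\frac1m\sum_eu_e$.

This is a one-sided, first-moment counterpart of the variance used in [17]. A uniform tour earns $\frac m{m-1}\mu(u)$ in expectation.

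## 5 Theory: How Many Tours Can an Efficient Algorithm Dominate?

> **Theorem 5.1 (Main result).** Given arbitrary costs and an integer $1\le k\le n$, Algorithm 1 runs deterministically in time $2^{O(k)}\,\mathrm{poly}$ and returns a tour of rank at most $(k/n)^k$. Hence, for every fixed $\gamma>0$, rank at most $n^{-\gamma\log n}$ is attainable in polynomial time.

**Key insight.** A uniform tour spends a tenth of its steps outside $G$, where it earns nothing. Redirecting those steps raises the reward by a constant factor. A random tour almost never gains such a factor from many small rewards. Its remaining chance is to hit a few exceptional arcs, and each hit has probability about $1/n$. Searching for one more such arc only multiplies our running time by a constant.

### 5.1 A Lower Bound for Efficient Algorithms

**Theorem 5.2 (Optimality).** Assume ETH. Even for symmetric 0/1 costs:

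- **(a)** no polynomial-time algorithm guarantees rank at most $n^{-g(n)\log n}$ with $g(n)\to\infty$;
- **(b)** no algorithm guarantees rank at most $(k/n)^k$ in time $2^{o(k)}\,\mathrm{poly}$.

**Interpretation.** A hard instance on $m$ vertices can be hidden inside a much larger one. A random tour solves it with probability more than $n^{-m}$, so any tour of rank at most $n^{-m}$ must solve it too.

### 5.2 A Simple Reward-Guided Algorithm

If every step could be conditioned on $G$ separately, the expected reward would rise by a factor of about $10/9$. The resulting arcs need not form a tour. The next proposition keeps part of that gain while producing one.

**Proposition 5.3 (Heterogeneity yields a gain).** There are absolute constants $\eta>0$ and $m_0$ with the following property. Let $G$ have $m\ge m_0$ vertices and all missing degrees in $[(0.1-\eta)m,(0.1+\eta)m]$. For any $u\ge0$ vanishing outside $G$, a tour $\hat T\subseteq G$ with $u(\hat T)\ge1.04\,\mu(u)$ can be found deterministically in polynomial time.

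**Parameters.** Put $r=n/k$ and
$$L=\lceil kr^{1/10}\rceil,\qquad M=\lceil kr^{1/8}\rceil,\qquad D=\lceil kr^{1/6}\rceil.$$
As $r\to\infty$, uniformly in $k\ge1$,
$$k\log r=o(L),\quad L=o(M),\quad M=o(D),\quad D=o(n),\quad \frac{MD}{kn}=o(r^{-1/2}).\tag{3}$$
Below, $r\ge r_0$ for a sufficiently large absolute constant $r_0$.

**Heavy and light rewards.** Take $G$ and $v$ from Lemma 4.2. Scan the arcs of $G$ in nonincreasing order of $v$, keeping an arc if it is vertex-disjoint from those already kept. Stop at $M$ arcs, which we call the *greedy arcs*. The scan reaches $M$ because any set of more than $n/10+1$ vertices spans an arc of $G$.

Let $C$ be the set of their $2M$ endpoints, and let $\theta$ be the reward of the last one. Write $v=h+u$, where
$$h=(v-\theta)_+,\qquad u=\min(v,\theta),\qquad\text{and put }\mu=\mu(u).$$
Every arc with $h>0$ lies in $G$, has $u=\theta$, and meets $C$.

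**The core.** For $i\in C$, let $K_i^+$ consist of $D$ arcs from $i$ to vertices outside $C$ with the largest values of $h$. Let $a_i$ be the least of those values. Define $K_i^-$ and $b_i$ in the same way from arcs entering $i$. For $i\notin C$, put $a_i=b_i=0$. Set
$$c_{ij}=(h_{ij}-a_i-b_j)_+,\qquad K=\{e:c_e>0\}.$$
An arc of $K$ lies inside $C$ or in some $K_i^\pm$. Therefore $|K|\le4M^2+4MD\le8MD$.

Let $F_0$ maximize $c(F)$ over path systems $F\subseteq K$ with at most $3k$ arcs, and define
$$h^\star=\sum_i(a_i+b_i)+c(F_0),\qquad v^\star=h^\star+1.02\,\mu+L\theta.$$

**Proposition 5.4 (What sampling can earn).** $\Pr[v(T)>v^\star]\le r^{-k}$.

> **Algorithm 1: Reward-guided tour construction**
>
> 1. If $r<r_0$, return an optimal tour. Otherwise compute the objects above and set $F_1=F_0$.
> 2. For each $i$ with $a_i>0$ that is not a tail in $F_0$, add one arc $ij\in K_i^+$ to $F_1$. Among the heads $j$ not yet touched by $F_1$, choose one minimizing $\sum_xu_{xj}$.
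> 3. For each $i$ with $b_i>0$ that is not a head in $F_0$, add one arc $ji\in K_i^-$ to $F_1$. Among the tails $j$ not yet touched by $F_1$, choose one minimizing $\sum_xu_{jx}$.
> 4. If $\mu\le M\theta/4$, add all greedy arcs vertex-disjoint from $F_1$, and complete the result to a tour in $G$ by Lemma A.1.
> 5. Otherwise contract the paths of $F_1$, apply Proposition 5.3 to the reward $u$, and expand the paths again.

**Proposition 5.5 (What the algorithm earns).** For $r\ge r_0$, Algorithm 1 returns a tour $\hat T\subseteq G$ with $v(\hat T)\ge v^\star$.

Propositions 5.4 and 5.5, together with (2), give the rank bound in Theorem 5.1.

> **Takeaways: Two kinds of luck**
> - Luck spread over many arcs is outweighed by a gain proportional to heterogeneity, or by the greedy arcs when heterogeneity is small.
> - Luck on rare arcs almost always involves fewer than $3k$ core arcs, and exact search matches it.

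**Remark 5.6 (Comparison with a $\chi^2$ ball).** The benchmark in [17] is a $\chi^2$ ball around the base policy. Suppose a distribution on tours has $\chi^2$ divergence at most $\kappa$ from uniform. By Cauchy–Schwarz, a draw from it is cheaper than our tour with probability at most $\sqrt{(1+\kappa)(k/n)^k}$.

## 6 Illustrating the Theory on Two Instances

**Two clusters.** Split the cities into equal halves, with cost 0 within a half and cost 1 across. The thresholds $\alpha_i+\beta_j=1$ are valid in Lemma 4.2, and they reward exactly the arcs within a half. Almost every tour has $(0.5+o(1))n$ such arcs. Proposition 5.3 finds at least $(0.52-o(1))n$.

**A planted path.** Give cost 0 to the arcs of one path with $j=\lceil\log n\rceil$ arcs, and cost 1 to all others. By (1), sampling needs about $n^j$ attempts to find an optimal tour. For large $n$, Theorem 5.1 with $k=2j+2$ forces an optimal output in polynomial time.

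## 7 Results: Beating the Average Tour

The average tour costs $\bar w=\frac1{n-1}\sum_ew_e$. Proposition 5.3 also extends the theorem of [7] to asymmetric costs, with optimal dependence on the parameter.

**Theorem 7.1.** Given integer costs and an integer $k\ge1$, one can decide deterministically in time $2^{O(k)}\,\mathrm{poly}$ whether some tour costs at most $\bar w-k$, and find one if so. Under ETH, time $2^{o(k)}\,\mathrm{poly}$ is impossible even for symmetric 0/1 costs.

## 8 Discussion, Limitations, and Future Work

Under ETH, the best rank attainable in polynomial time is $n^{-\Theta(\log n)}$. The answer is the same for symmetric 0/1 costs and for arbitrary asymmetric costs.

**Limitations and future work.** The constant $r_0$ is very large and the polynomial is not optimized, so we make no practical claim. A tour of small rank can still cost much more than the optimum. The proof uses the fact that cost is a sum over arcs. Objectives such as quadratic assignment would need a replacement for Lemma 4.2.

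# Appendices

## A Proofs from Sections 4, 5 and 7

### A.1 Useful Lemmas

**Contraction.** Let $F\subseteq G$ be a path system with $t$ arcs on $m$ vertices. Counting untouched vertices as paths, it has $m-t$ paths. These are the vertices of the digraph $G/F$. For distinct paths $P$ and $P'$, there is an arc $PP'$ when $G$ contains the arc from the end of $P$ to the start of $P'$. It inherits that arc's reward.

A tour in $G/F$ expands to a tour in $G$ containing $F$. The missing out-degree of $P$ is at most that of its end vertex, and is smaller by at most $t+1$. The same holds for the missing in-degree and the start vertex.

**Lemma A.1 (Completion).** Let $G$ have $m$ vertices and missing degrees at most an integer $\Delta$. A path system $F\subseteq G$ with $m-|F|\ge4\Delta+2$ can be extended to a tour in $G$ in polynomial time.

*Proof.* After contracting, we may assume that $F$ is empty and $m\ge4\Delta+2$. Extend a path greedily until its last vertex has no arc to an unused vertex. The path then has at least $m-\Delta$ vertices. Its last vertex has an arc to one of the first $\Delta+1$ vertices, which closes a cycle of length at least $m-2\Delta>2\Delta$.

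For a vertex $z$ outside the cycle, at most $2\Delta$ cycle arcs $xy$ have $xz\notin G$ or $zy\notin G$. Insert $z$ into any other cycle arc, and repeat. ∎

**Lemma A.2 (Tails).** Let $0\le u\le\theta$ be a function on the arcs on $m$ vertices, with total $S$. For an integer $1\le L<m$ and $\lambda>1$,
$$\Pr\Big[u(T)>\frac{\lambda S}{m-L}+L\theta\Big]\le\lambda^{-L}.\tag{4}$$
Moreover, for every arc set $E$, the count $Y=|T\cap E|$ satisfies $\mathbb E(Y-\mathbb EY)^4=O(m^{8/3})$, uniformly in $E$.

*Proof.* For (4) we may assume $S>0$. Let $X$ be the sum of $u_{e_1}\cdots u_{e_L}$ over ordered tuples of distinct arcs of $T$. By (1), $\mathbb EX\le(S/(m-L))^L$. Excluding fewer than $L$ arcs removes at most $L\theta$ from $u(T)$. Summing over one coordinate at a time therefore gives $X\ge(u(T)-L\theta)_+^L$. Markov's inequality proves (4).

Now take $u=\mathbf 1_E$, $\theta=1$, $L=\lceil m^{2/3}\rceil$ and $\lambda=1+m^{-1/3}$. Since $\mathbb EY=|E|/(m-1)\le m$, we get $Y\le\mathbb EY+O(m^{2/3})$ except with probability $e^{-\Omega(m^{1/3})}$. Applying this to the complement of $E$ bounds the lower tail, because $|T|=m$. The moment bound follows from $|Y-\mathbb EY|\le m$. ∎

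**Lemma A.3 (Small path systems).** Let $2j\le n$. In a weighted digraph on $n$ vertices, a maximum-weight path system with at most $j$ arcs can be found in time $2^{O(j)}\,\mathrm{poly}$.

*Proof.* An optimal system touches at most $2j$ vertices. Some map in the family from Section 3, with $q=2j$, gives them distinct colors.

For each map, dynamic programming finds the heaviest path that ends at a given vertex and uses each color of a given set exactly once. A second dynamic program, indexed by a color set and a number of arcs, combines paths with disjoint color sets. This takes time $3^{2j}\,\mathrm{poly}$. Every object produced is a path system, and for some map the optimal system is a candidate. ∎

### A.2 Proof of Lemma 4.2

Let $d=n-1-\lfloor n/10\rfloor$. Minimize $\sum_{i\ne j}w_{ij}x_{ij}$ subject to $0\le x_{ij}\le1$ and all row and column sums being $d$. This minimum-cost flow problem is feasible, as $x_{ij}=d/(n-1)$ shows.

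Let $G$ be the support of an integer optimum, and let $\alpha_i,\beta_j$ be optimal dual potentials. By complementary slackness, $w_{ij}\le\alpha_i+\beta_j$ on $G$ and $w_{ij}\ge\alpha_i+\beta_j$ outside $G$.

Put $v_{ij}=(\alpha_i+\beta_j-w_{ij})_+$ and $\Lambda=\sum_i(\alpha_i+\beta_i)$. Every tour satisfies
$$\Lambda-w(T)=\sum_{ij\in T}(\alpha_i+\beta_j-w_{ij})\le v(T),$$
with equality if $T\subseteq G$. Integer potentials give integer rewards. ∎

### A.3 Proof of Theorem 5.2

Let $\Gamma$ be an undirected graph on $m$ vertices. Add isolated vertices to reach $n>m$. Give cost 0 to both directions of each edge of $\Gamma$, and cost 1 to all other arcs.

The zero-cost arcs of a tour form disjoint paths in $\Gamma$. So every tour costs at least $n-m+1$, with equality exactly when it contains a Hamiltonian path of $\Gamma$. If such a path exists, (1) shows that more than an $n^{-m}$ fraction of tours attain equality. The cost of any tour of rank at most $n^{-m}$ therefore decides Hamiltonian Path.

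For (a), fix $\varepsilon>0$ and take $n=\lceil2^{\varepsilon m}\rceil$. For large $m$, we have $n>m$ and $g(n)\log n\ge m$. The assumed algorithm decides Hamiltonian Path in time $2^{O(\varepsilon m)}$, with an implied constant independent of $\varepsilon$. Small $\varepsilon$ contradicts ETH.

For (b), take $k=2m$ and $n=k^2$. Then $(k/n)^k=n^{-m}$, and the running time is $2^{o(m)}$. ∎

### A.4 Proof of Proposition 5.3

In this proof, $o(1)$ tends to zero as $m\to\infty$ and $\eta\to0$, uniformly in $G$ and $u$. Write $\mu=\mu(u)$. If $\mu=0$, Lemma A.1 suffices, so assume $\mu>0$.

**Step 1: A heavy matching suffices.** By bipartite matching, compute the largest reward $W$ of a subset of $G$ with distinct tails and distinct heads. Such a set consists of disjoint paths and cycles, so it splits into three matchings.

If $W\ge6\mu$, one of these has reward at least $2\mu$. It has at most $m/2$ arcs, so Lemma A.1 extends it to the required tour. From now on assume $W<6\mu$. In particular, $u(T)<6\mu$ for every tour $T$ of the complete digraph.

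**Step 2: Reward available for reconnection.** For such a tour, let $A$ and $B$ be the sets of tails and heads of the arcs in $T\setminus G$. Put $s=|A|=|B|$. If $s\ge1$, then $T\cap G$ consists of $s$ paths with ends $A$ and starts $B$. Define
$$R(T)=\sum_{xy\in G}u_{xy}\,\mathbf 1[x\in A,\ y\in B]\le m\mu.$$

Fix $xy\in G$. There are $(0.01+o(1))m^2$ pairs of vertex-disjoint arcs $xx',y'y$ outside $G$. The events that $T$ contains these pairs are mutually exclusive, and each has probability $1/((m-1)(m-2))$. Hence
$$\mathbb ER(T)\ge(0.01-o(1))\,m\mu.$$

**Step 3: Balance.** For each vertex $x$, let $Y_x^+$ count the vertices $y\in B\setminus\{x\}$ with $xy\notin G$. Let $Y_x^-$ count the vertices $y\in A\setminus\{x\}$ with $yx\notin G$.

Each of the $2m+1$ variables $s,Y_x^\pm$ has the form $|T\cap E|$ for a fixed arc set $E$. For $Y_x^+$, take the arcs outside $G$ whose head is a missing out-neighbor of $x$. The case of $Y_x^-$ is symmetric. Counting these arcs gives
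$$\mathbb Es=(0.1+o(1))m,\qquad \mathbb EY_x^\pm=(0.01+o(1))m.$$
Let $Z(T)$ be the sum of the fourth powers of the deviations of these $2m+1$ variables from their means. Lemma A.2 gives $\mathbb EZ=O(m^{11/3})$.

**Step 4: Derandomization.** Define
$$\Psi(T)=u(T)+\frac{5R(T)}m-11\mu\,\frac{Z(T)}{m^{23/6}}.$$
Since $\mathbb Eu(T)\ge\mu$, Steps 2 and 3 give $\mathbb E\Psi\ge(1.05-o(1))\mu$.

The function $\Psi$ is an explicit polynomial of degree at most four in the arc indicators. By (1), its expectation conditional on any initial path of $T$ can be computed exactly in polynomial time. Following the method of conditional expectations [5], grow a path from a fixed vertex, always choosing a next vertex that maximizes this expectation. The resulting tour $T_0$ has $\Psi(T_0)\ge\mathbb E\Psi>0$.

The first two terms of $\Psi$ sum to less than $11\mu$, so $Z(T_0)<m^{23/6}$. At $T_0$, each variable in Step 3 is therefore within $m^{23/24}$ of its mean.

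**Step 5: Reconnection.** The digraph $G'=G/(T_0\cap G)$ has $s=(0.1+o(1))m$ vertices. Its missing degrees are bounded by the variables $Y_x^\pm$, so they are at most $(0.01+o(1))m$.

Its arcs are those counted by $R(T_0)$, except for arcs from the end of a path to its own start. These exceptions have distinct tails and distinct heads. Thus $G'$ has total reward at least $R(T_0)-W$.

Number the vertices of $G'$ from $1$ to $s$. Color an arc $xy$ by the residue of $x+y$ modulo $s$ and the sign of $x-y$. Each of the $2s$ color classes is a matching. The heaviest has reward at least
$$\frac{R(T_0)-W}{2s}\ge\frac{5R(T_0)}m-o(\mu).$$

Contracting it leaves at least $s/2=(0.05+o(1))m$ vertices, while Lemma A.1 requires only $(0.04+o(1))m$. So the matching extends to a tour of $G'$. Expanding gives a tour $\hat T\subseteq G$ that contains $T_0\cap G$. Since $u$ vanishes outside $G$,
$$u(\hat T)\ge u(T_0)+\frac{5R(T_0)}m-o(\mu)\ge\Psi(T_0)-o(\mu)\ge(1.05-o(1))\mu.$$
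This is at least $1.04\mu$ for suitable $\eta$ and $m_0$. ∎

### A.5 Proof of Proposition 5.4

By (1), (3) and $|K|\le8MD$,
$$\Pr[|T\cap K|\ge3k]\le\binom{|K|}{3k}(n-3k)^{-3k}\le\Big(\frac{8eMD}{3k(n-3k)}\Big)^{3k}\le r^{-3k/2}\le\tfrac12r^{-k}.$$
Outside this event, $T\cap K$ is a path system with at most $3k$ arcs, so $c(T)\le c(F_0)$. Summing $h_{ij}\le a_i+b_j+c_{ij}$ over $T$ then gives $h(T)\le h^\star$.

For the light reward, apply (4) with $S=n\mu$ and $\lambda=1.01$. By (3), $1.01\,n/(n-L)\le1.02$ and $1.01^{-L}\le\frac12r^{-k}$. Therefore
$$\Pr[u(T)>1.02\mu+L\theta]\le\tfrac12r^{-k}.$$
A union bound completes the proof. ∎

### A.6 Proof of Proposition 5.5

Here $o(\cdot)$ refers to $r\to\infty$, as in (3).

**The heavy reward.** Steps 2 and 3 of the algorithm add $t_1\le4M$ arcs. Every arc of $F_1$ meets $C$, so at most $3k+4M\le D/2$ vertices outside $C$ are ever touched. Each choice thus has at least $D/2$ candidates. Their incoming sums of $u$ in Step 2, or outgoing sums in Step 3, total at most $n\mu$. The chosen sum is therefore at most $2n\mu/D$.

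Each added arc attaches an untouched vertex at a free end of a path, so $F_1$ is a path system. All its arcs have $h>0$. They therefore lie in $G$ and have $u=\theta$.

An arc $ij\in F_0$ has $h_{ij}=a_i+b_j+c_{ij}$. Every positive $a_i$ or $b_i$ not collected by $F_0$ receives its own added arc, whose heavy reward is at least that amount. Hence $h(F_1)\ge h^\star$. Since $\hat T\supseteq F_1$, it remains to prove
$$u(\hat T)\ge1.02\mu+L\theta.\tag{5}$$

**Case 1: $\mu\le M\theta/4$.** Each arc of $F_1$ meets at most two greedy arcs. The enlarged path system therefore has at least
$$|F_1|+(M-2|F_1|)_+\ge M/2$$
arcs, all in $G$ and all with $u=\theta$. It has at most $3k+5M=o(n)$ arcs, so Lemma A.1 applies. We obtain $u(\hat T)\ge M\theta/2$.

This proves (5), because $1.02\mu\le0.255M\theta$ and $L=o(M)$. The case includes $\theta=0$, since then $\mu=0$.

**Case 2: $\mu>M\theta/4$.** Now $k\theta=o(\mu)$ and $L\theta=o(\mu)$. The digraph $G/F_1$ has $m=n-o(n)$ vertices and missing degrees $(0.1+o(1))m$, so Proposition 5.3 applies. Let $S'$ be its total light reward.

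An arc is lost in the contraction only if it shares a tail with an arc of $F_1$, shares a head with one, or closes a path into a cycle. These losses are bounded as follows.

- Each arc of $F_0$ accounts for at most $2n\theta$.
- Each added arc accounts for at most $0.9n\theta$ at its endpoint in $C$, because the in-degrees and out-degrees of $G$ are at most $0.9n$. It accounts for at most $2n\mu/D$ at its other endpoint.
- The closing arcs together account for at most $n\theta$.

Consequently,
$$\frac{S'}n\ge\mu-(6k+1)\theta-0.9t_1\theta-\frac{8M}D\mu=(1-o(1))\mu-0.9t_1\theta.$$
The added arcs earn $t_1\theta$. The tour of $G/F_1$ earns at least $1.04S'/m\ge1.04S'/n$. Since $1.04\cdot0.9<1$,
$$u(\hat T)\ge t_1\theta+1.04\,\frac{S'}n\ge(1.04-o(1))\mu.$$
Together with $L\theta=o(\mu)$, this proves (5). ∎

### A.7 Proof of Theorem 5.1

If $r<r_0$, the exact algorithm takes time $2^{r_0k}\,\mathrm{poly}$ and returns a tour of rank zero. Otherwise Lemma A.3 finds $F_0$ in time $2^{O(k)}\,\mathrm{poly}$, and all other steps take polynomial time.

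If $w(T)<w(\hat T)$, then (2) and Proposition 5.5 give
$$v(T)\ge\Lambda-w(T)>\Lambda-w(\hat T)=v(\hat T)\ge v^\star.$$
By Proposition 5.4, this happens with probability at most $r^{-k}=(k/n)^k$.

For the polynomial-time statement, take $k=\lceil2\gamma\log n\rceil$. For large $n$ we have $k\le\sqrt n$, so $(k/n)^k\le n^{-k/2}\le n^{-\gamma\log n}$. The finitely many smaller values of $n$ are solved exactly. ∎

### A.8 Proof of Theorem 7.1

If $n/k$ is below a sufficiently large absolute constant, solve the instance exactly. Otherwise take $G,v,\Lambda$ from Lemma 4.2, with $v$ integer valued. Put $\mu=\mu(v)$ and $\tau=\Lambda-\bar w+k$.

By (2), every solution has $v(T)\ge\tau$, and every tour in $G$ with $v(T)\ge\tau$ is a solution. Averaging (2) over all tours gives
$$\tau\le\frac n{n-1}\mu+k\le1.01\mu+k.$$
If $\mu\ge34k$, Proposition 5.3 returns a tour in $G$ with reward at least $1.04\mu\ge\tau$.

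If $\mu<34k$, then $\tau<36k$. Positive rewards are at least 1. So any solution contains a set of at most $36k$ positive-reward arcs with total reward at least $\tau$, and this set is a path system in $G$. Conversely, Lemma A.1 extends any such path system to a solution. Lemma A.3 decides in time $2^{O(k)}\,\mathrm{poly}$ whether one exists.

For the lower bound, use the instance of Section A.3 with $n=m^2+1$, where $m\ge3$ and $\Gamma$ has at least one edge. Then $n-1<\bar w<n$. With $k=m-2$, a tour costs at most $\bar w-k$ exactly when it costs $n-m+1$. An algorithm with running time $2^{o(k)}\,\mathrm{poly}$ would therefore decide Hamiltonian Path in time $2^{o(m)}$, contradicting ETH. ∎
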